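# Which invariant manifolds with asymptotic phase can be reverse-engineered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kvalheim and Revzen anchor a template by adding a fiberwise gradient to a horizontal lift. We ask which systems arise in this way when the Riemannian metric may be chosen freely. We consider smooth complete flows on the basin of a compact, exponentially attracting manifold with smooth phase and trivial normal bundle. If the template has no equilibria or periodic orbits, every such system arises, except in codimension two. There we give an exact criterion in terms of rotation numbers and Lyapunov exponents. We also give an exact criterion for limit cycles of codimension two. For every template, we determine the contraction rate above which all such systems arise, up to a factor depending only on the dimensions.

**Contents.** 1 Introduction · 2 Motivation: linearization of constructible vector fields · 3 Producing a symmetric generator · 4 Universality of the construction · 5 Examples · 6 Limits to generalizing the results · 7 Discussion · A Averaging lemmas · B Section lemmas

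## 1 Introduction

A complicated system can sometimes be understood through a simple one whose motions it eventually follows. In biomechanics the simple system is called a *template* and the complicated one an *anchor* [Full and Koditschek, 1999]. Kvalheim and Revzen [2016] gave a formula which turns a template into an anchor. They describe it as universal for a broad class of anchors, but do not identify that class. The class matters in practice, because a system outside it cannot be matched by any tuning of the formula. This paper studies which anchors the formula produces.

All manifolds and maps below are $C^\infty$ unless stated otherwise. A *template* is a vector field $g$, with flow $\varphi_t$, on a compact connected boundaryless manifold $M$ of dimension $k\ge1$. A *closed orbit* is an equilibrium or a periodic orbit.

**Definition 1.** An *anchor* of codimension $d\ge1$ is a complete vector field $f$, with flow $\phi_t$, on a $(k+d)$-manifold $B\supset M$, together with a retraction $P:B\to M$, such that:

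1. $f|_M=g$ and $\mathsf DP\,f=g\circ P$;
2. $M$ is asymptotically stable with basin $B$;
3. the bundle $E:=\ker \mathsf DP|_M$ is trivial;
4. the *contraction rate* $\mu(f):=\sup\{\mu:\sup_{t\ge0}e^{\mu t}\|\mathsf D\phi_t|_E\|<\infty\}$ is positive.

The map $P$ is then an asymptotic phase. Condition 3 removes the topological obstruction to writing $M$ as a regular level set.

The construction starts from a submersion $G:B\to\mathbb R^d$ with $G^{-1}(0)=M$ and $\mathsf TB=\ker\mathsf DP\oplus\ker\mathsf DG$. The norm $\|G\|$ must tend to its supremum at infinity without attaining it. The output is
$$f=f_h-\alpha\,\Pi^P\nabla\|G\|^2. \tag{1}$$
Here $f_h$ is the lift of $g$ tangent to $\ker\mathsf DG$, the map $\Pi^P$ is orthogonal projection onto $\ker\mathsf DP$, and $\alpha$ is a function with positive infimum.

**Definition 2.** An anchor is *constructible* if it has the form (1) for some $G$, some $\alpha$ and some Riemannian metric on $B$.

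Kvalheim and Revzen use the Euclidean metric and point out the Riemannian extension. Our obstructions apply to both versions. Our existence results need the freedom to choose the metric (§6.2).

Constructibility depends on how fast $E$ rotates compared with how fast it contracts.

- Over a template without closed orbits, every anchor of codimension $d\neq2$ is constructible. For $d=2$, the exact condition is that, in some trivialization of $E$, the squared rotation number of every ergodic measure is less than the product of its two normal Lyapunov exponents (Theorem 2).
- A limit cycle of codimension two with multipliers $e^{-\ell_1+i\theta},e^{-\ell_2-i\theta}$, where $0\le\theta\le\pi$, is constructible exactly when $\ell_1\ell_2>\theta(2\pi-\theta)$. The one exception is monodromy $-e^{-\ell}I$, for which the condition is $\ell>\sqrt3\,\pi$ (Theorem 3).
- Over any template there is a critical rate, possibly infinite, above which all anchors of codimension $d$ are constructible. For $d\ge3$ it is the reciprocal of the shortest period, up to a factor depending on $k$ and $d$. For $d=2$ it is, within a factor $\sqrt3$, the covering radius of the template's group of frequencies (Theorem 4).

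Earlier converse results do not detect these conditions. Theorem 1 of Kvalheim and Revzen [2016] splits $f$ into horizontal and vertical parts, but does not make the vertical part a gradient. Eldering et al. [2018] describe the bundle structure and linearization of the basin. Bárta et al. [2012] and Brooks and Maas [2022] study when a vector field is the gradient of a given function, the latter also at nondegenerate critical points. This corresponds to a template consisting of one point. Factoring a single matrix into positive definite ones is studied by Ballantine [1968] and Abdelgalil and Georgiou [2025].

The closest work in method is Bochi [2014], which finds almost invariant sections for cocycles of isometries over minimal diffeomorphisms. From it we take the plan of concentrating an error in a small set and then applying a quantitative homotopy theorem. Fiber dimension two is exceptional there as well. We need an exact smooth solution, and our flows may have periodic orbits.

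In §2 we reduce the question to a linear one and derive the obstructions. In §3 we develop a sufficient condition, and in §4 we prove the main theorems. Examples and limitations follow in §5 and §6. The appendices contain the lemmas on averages and cross-sections.

## 2 Motivation: linearization of constructible vector fields

For a function $h$ on $M$, write $\dot h$ for its derivative along $g$. In a trivialization of $E$, the map $\mathsf D\phi_t|_{E_x}$ is a matrix $X(x,t)$ satisfying
$$\partial_tX(x,t)=A(\varphi_tx)X(x,t),\qquad X(x,0)=I.$$
We call $A$ the *generator* and $X$ its *transition matrix*. Changing the trivialization by $R:M\to GL_d(\mathbb R)$ replaces them by
$$A^R=\dot RR^{-1}+RAR^{-1},\qquad R(\varphi_tx)X(x,t)R(x)^{-1}.$$
We call $A$ *symmetrizable* if some $A^R$ is everywhere symmetric and negative definite. Every generator whose transition matrix decays uniformly exponentially comes from an anchor, namely $\dot x=g(x)$, $\dot y=A(x)y$ on $M\times\mathbb R^d$.

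**Theorem 1.** *An anchor is constructible if and only if its generator is symmetrizable.*

*Proof.* Equation (1) gives $\mathsf DG\,f=-2\alpha(\mathsf DG\,\Pi^P\mathsf DG^*)G$. In the trivialization $\mathsf DG|_E$, the generator is therefore $-2\alpha\,\mathsf DG\,\Pi^P\mathsf DG^*$. This matrix is symmetric. It is negative definite because $\mathsf DG$ maps $E_x$ onto $\mathbb R^d$.

Conversely, suppose some trivialization has generator $-S_0$, with $S_0$ symmetric positive definite. Near $M$, choose a map $y$ into $\mathbb R^d$ which vanishes on $M$ and whose derivative on $E$ is this trivialization. Then $(x,y)=(P,y)$ are coordinates near $M$. By Taylor's theorem, $f$ takes the form
$$\dot x=g(x),\qquad \dot y_i=-(S_0(x)y)_i+\sum_{j,l}n_{ijl}(x,y)y_jy_l,\qquad n_{ijl}=n_{ilj}.$$
As in Brooks and Maas [2022, Lemma 4.1], put $\Theta_{ij}=\sum_l(n_{ijl}+n_{jil}-n_{lij})y_l$. The matrix $\Theta$ is symmetric, it vanishes on $M$, and $\Theta y$ equals the quadratic remainder.

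Let $\zeta$ be a cutoff equal to $1$ near $M$. If its support is small enough, $S:=S_0-\zeta\Theta$ is bounded and uniformly positive definite on $M\times\mathbb R^d$. The complete vector field $\tilde f=(g,-Sy)$ agrees with $f$ on a tube $\{|y|<\varepsilon\}$. This tube is forward invariant, and every orbit of either field enters it. Hence $\tilde\phi_{-t}\circ\phi_t$, with $t$ large depending on the point, is a well-defined diffeomorphism $B\to M\times\mathbb R^d$. It conjugates the flows, and its first component is $P$.

Let $G$ be its second component. Give $M\times\mathbb R^d$ the direct sum of a metric on $M$ and the fiber metric $S^{-1}$, and pull this metric back to $B$. Then $f_h=(g,0)$ and $\nabla|y|^2=(0,2Sy)$, so (1) holds with $\alpha=1/2$. ∎

The first half of this proof is local near $M$, and does not use completeness.

### 2.1 Rotation numbers

Let $d=2$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Polar decomposition gives
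$$X(x,t)=e^{-\ell}e^{\theta J}e^{\Delta}, \tag{2}$$
where $\ell,\theta$ are real and $\Delta$ is symmetric and traceless. All three are smooth in $(x,t)$ and vanish at $t=0$.

A positive definite matrix turns each vector by less than $\pi/2$. Thus $\theta$ is within $\pi/2$ of the total change in argument of any nonzero solution. It follows that $\theta$ is additive along orbits up to an error $3\pi/2$, and that $\theta=O(1+t)$.

For an ergodic invariant probability measure $\nu$, the *rotation number* $\omega(\nu)$ is the almost sure limit of $\theta/t$. We denote the Lyapunov exponents of $X$ by $\lambda_1(\nu),\lambda_2(\nu)<0$.

A change of trivialization with $\det R>0$ is the product of a positive definite matrix and $e^{\chi J}$, for some $\chi:M\to\mathbb R/2\pi\mathbb Z$. It preserves the Lyapunov exponents and acts by
$$\omega(\nu)\mapsto\omega(\nu)+\textstyle\int\dot\chi\,d\nu. \tag{3}$$
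A constant reflection changes the sign of $\omega$.

### 2.2 Contraction limits rotation

**Proposition 1.** *Let $d\ge2$ and $A=-S$, with $S$ symmetric positive definite.*

1. *If $d=2$, then $\omega(\nu)^2<\lambda_1(\nu)\lambda_2(\nu)$ for every ergodic $\nu$.*
2. *Let $e^{-\ell_j+i\theta_j}$, with $0\le\theta_j<2\pi$, be the eigenvalues of $X$ over one period of a periodic orbit. Then $\theta_j(2\pi-\theta_j)<\ell_j\sum_{m\ne j}\ell_m$ for every $j$.*

*Proof.* Let $y(t)$ be a nonzero real or complex solution. Put $u=y/|y|$ and $s=\langle u,Su\rangle$. Then
$$\tfrac{d}{dt}\log|y|=-s,\qquad \dot u=-(S-s)u,\qquad\langle u,\dot u\rangle=0.$$
The matrix $(\operatorname{tr}S)S-S^2$ is uniformly positive definite. Hence there is a constant $q<1$ with $|\dot u|^2=|Su|^2-s^2\le q^2s(\operatorname{tr}S-s)$. By the Cauchy–Schwarz inequality,
$$\Big(\int_0^t|\dot u|\Big)^2\le q^2\Big(\int_0^ts\Big)\Big(\int_0^t(\operatorname{tr}S-s)\Big). \tag{4}$$

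For part 1, take a real solution over a $\nu$-typical point. The time averages of $s$ and $\operatorname{tr}S-s$ tend to $-\lambda_1$ and $-\lambda_2$ in some order. Dividing (4) by $t^2$ gives $\omega^2\le q^2\lambda_1\lambda_2$.

For part 2, start $y$ at an eigenvector. Over one period, (4) shows that the length $L$ of $u$ satisfies $L^2<\ell_j\sum_{m\neq j}\ell_m$. It remains to show $L^2\ge\theta_j(2\pi-\theta_j)$. This is the isoholonomic inequality [Montgomery, 1990; Hörnedal and Sönnerborn, 2023], and we include a proof.

Reparametrize $u$ on $[0,1]$ with constant speed. Since $u(1)=e^{i\theta_j}u(0)$, we can write $u(t)=\sum c_ne^{i\xi_nt}$ with $\xi_n=\theta_j+2\pi n$. Parseval's identity gives
$$\sum|c_n|^2=1,\qquad\sum\xi_n|c_n|^2=0,\qquad\sum\xi_n^2|c_n|^2=L^2.$$
Now sum the inequalities $(\xi_n-\theta_j)(\xi_n-\theta_j+2\pi)\ge0$ with weights $|c_n|^2$. ∎

## 3 Producing a symmetric generator

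We will change the trivialization so that the generator vanishes outside a thin flow box. Inside the box, we replace it by a symmetric generator with the same transition matrix. The replacement may expand vectors. However, the loss is bounded on each visit to the box, while contraction accumulates between visits.

### 3.1 The setup

A *section* is a boundaryless hypersurface $\Sigma\subset M$, not necessarily closed or connected, which meets every forward orbit. We also require that $(p,t)\mapsto\varphi_tp$ embed $\Sigma\times(-2\varepsilon,2\varepsilon)$ as an open set for some $\varepsilon>0$. The section has *frequency at most $N$* if orbit segments of duration $t$ meet it at most $Nt+O(1)$ times, uniformly over all segments.

**Definition 3.** A map $U:\Sigma\to GL_d(\mathbb R)$ has *cost at most* $b:\Sigma\to\mathbb R$ if there is a smooth, compactly supported family of symmetric matrices $Z$ on $\Sigma\times(0,1)$ such that:

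1. the solution of $\partial_sY=Z(p,s)Y$, $Y(p,0)=I$, satisfies $Y(p,1)=U(p)$;
2. $\int_0^1\lambda_{\max}(Z(p,s))\,ds\le b(p)$, where $\lambda_{\max}$ is the largest eigenvalue.

Costs may be negative. By reparametrizing $s$, it is enough for $Z$ to be smooth on $\Sigma\times[0,1]$ and zero for $p$ outside a compact set. By concatenation, bounds on cost add under products.

**Lemma 1.** *If $\mu<\mu(f)$, there is a trivialization in which $A=-S+K$, with $S\ge\mu I$ symmetric and $K$ skew-symmetric.*

*Proof.* Choose $t_0>0$ with $e^{\mu t_0}\|X(\cdot,t_0)\|\le1$. Let $R(x)$ be the positive square root of $\int_0^{t_0}e^{2\mu s}X(x,s)^\top X(x,s)\,ds$. For every solution $y$, the quantity
$$e^{2\mu t}|R(\varphi_tx)y(t)|^2=\int_t^{t+t_0}e^{2\mu s}|y(s)|^2ds$$
is nonincreasing. So $A^R$ has the stated form. ∎

A *family of segments* is a pair of smooth maps $\xi:\Sigma\to M$ and $\tau:\Sigma\to[0,\infty)$, with $\tau$ compactly supported. Suppose $A=-S+K$ with $S\ge\mu I$, and let $O(x,t)\in SO(d)$ be the transition matrix of $K$. Then $Y=O^{-1}X$ satisfies $\partial_tY=-O^\top SO\,Y$. Rescaling time by $\tau$ gives
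$$X(\xi,\tau)=O(\xi,\tau)\,Y(\xi,\tau),\qquad Y(\xi,\tau)\text{ has cost at most }-\mu\tau. \tag{5}$$

### 3.2 The cost of a rotation

The function $c(\theta):=\sqrt{\theta^2+2\pi\theta}$ is increasing, concave and subadditive on $[0,\infty)$, and $c(\theta)\le\theta+\pi$.

Let $H$ be a traceless symmetric $2\times2$ matrix and let $w\in\mathbb R$. The path $Y(s)=e^{swJ}e^{s(H-wJ)}$ satisfies $Y'=e^{swJ}He^{-swJ}Y$. So if $H$ and $w$ are smooth on $\Sigma$ and $H$ is compactly supported,
$$e^{wJ}e^{H-wJ}\text{ has cost at most }\|H\|. \tag{6}$$
Here $\|\cdot\|$ is the operator norm. These paths are the classical sub-Riemannian geodesics of $SL_2(\mathbb R)$; see Boscain and Rossi [2008].

**Lemma 2.** *Let $\theta:\Sigma\to\mathbb R$ be smooth and compactly supported, and let $\eta>0$. Then $e^{\theta J}$ has cost at most $c(|\theta|)+\eta$.*

*Proof.* Given a smooth, compactly supported function $a$, take $w=\pm(\pi+a^2)$ and $H=a\sqrt{a^2+2\pi}\,\operatorname{diag}(1,-1)$. Since $HJ=-JH$, we have $(H-wJ)^2=-\pi^2I$, and so $e^{H-wJ}=-I$. By (6), $e^{\pm a^2J}$ has cost at most $c(a^2)$.

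Let $\zeta:\Sigma\to[0,1]$ be compactly supported and equal to $1$ on the support of $\theta$. For $\sigma>0$, define the smooth functions
$$a_\pm=\zeta\Big(\tfrac12\big(\sqrt{\theta^2+\sigma^2}\pm\theta\big)\Big)^{1/2}.$$
Then $a_+^2-a_-^2=\theta$. At each point, one of $a_\pm^2$ is at most $\sigma$ and the other is at most $|\theta|+\sigma$. The total cost is at most $c(|\theta|)+2c(\sigma)$, and we take $\sigma$ small. ∎

**Lemma 3.** *Let $\theta$ and $\Delta$ be smooth and compactly supported on $\Sigma$, with $\theta$ real and $\Delta$ a traceless symmetric $2\times2$ matrix. Then $e^{\theta J}e^\Delta$ has cost at most*
$$\sqrt{\theta^2+\|\Delta\|^2}+\operatorname{arsinh}|\theta|+6.$$

*Proof.* Put $r=\|\Delta\|$. Let $\theta_1=\zeta(r)\theta$, where $\zeta$ is smooth with values in $[0,1]$, zero for $r\le1$ and one for $r\ge2$. Define
$$b=\operatorname{arsinh}(\theta_1/r),\qquad\Gamma=\tfrac{b}{2r}J\Delta,\qquad H=(\cosh b)\Delta,$$
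with $b=0$ and $\Gamma=0$ where $r\le1$. These are smooth. The matrix $\Gamma$ is symmetric, has norm $|b|/2$, and anticommutes with $\Delta$. Since $\Delta^2=r^2I$,
$$e^{-\Gamma}\Delta e^{\Gamma}=e^{-2\Gamma}\Delta=H-\theta_1J.$$
Therefore
$$e^{\theta J}e^\Delta=e^{(\theta-\theta_1)J}\cdot\big(e^{\theta_1J}e^\Gamma e^{-\theta_1J}\big)\cdot\big(e^{\theta_1J}e^{H-\theta_1J}\big)\cdot e^{-\Gamma}.$$
By Lemma 2 and (6), the four factors have costs at most $|\theta-\theta_1|+4$, $|b|/2$, $\sqrt{r^2+\theta_1^2}$ and $|b|/2$. We have $|b|\le\operatorname{arsinh}|\theta|$. Considering $r\ge2$ and $r<2$ separately gives $|\theta-\theta_1|+\sqrt{r^2+\theta_1^2}\le\sqrt{r^2+\theta^2}+2$. ∎

For $d\ge3$, the cost of a rotation does not grow with the angle traveled. This rests on a theorem of Calder, Siegel and Williams, which we use in the form given by Bochi [2014, Theorem 3.1].

> Let $Q$ be a compact connected Riemannian manifold with finite fundamental group, and let $m\ge0$. There is a constant $b(m,Q)$ with the following property. If two continuous maps from a compact $m$-dimensional CW complex to $Q$ are homotopic relative to a subcomplex, then some homotopy between them, relative to that subcomplex, is $b(m,Q)$-Lipschitz in the homotopy parameter.

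**Lemma 4.** *For $d\ge3$ there is a constant $C_0(k,d)$ such that $O(\xi,\tau)$ has cost at most $C_0(k,d)$, for every skew-symmetric generator, every section and every family of segments.*

*Proof.* Choose a compact codimension-zero submanifold $\Sigma_0\subset\Sigma$ whose interior contains the support of $\tau$. The maps $O(\xi,s\tau)$, $0\le s\le1$, join $I$ to $O(\xi,\tau)$ relative to $\partial\Sigma_0$. Give $SO(d)$ a bi-invariant metric. Its fundamental group is $\mathbb Z/2$, so we may replace this homotopy by one which is $b(k-1,SO(d))$-Lipschitz.

By the inverse function theorem, $I$ has an open neighborhood $\mathcal V$ in which each matrix is a product of $\binom d2$ coordinate-plane rotations, with angles in $(-1,1)$ depending smoothly on the matrix. Subdividing the homotopy gives $O(\xi,\tau)=U_n\cdots U_1$, where $n$ depends only on $k$ and $d$. Each $U_j$ is continuous, takes values in $\mathcal V$, and equals $I$ outside $\Sigma_0$.

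Replace $U_1,\dots,U_{n-1}$ by close smooth approximations equal to $I$ outside a compact set. Redefine $U_n$ to preserve the product. It is then smooth and still takes values in $\mathcal V$. Since $c(1)<3$, Lemma 2 applied in each coordinate plane bounds the cost by $3n\binom d2$. ∎

### 3.3 Concentrating the generator in a flow box

**Proposition 2.** *Let $\Sigma$ be a section of frequency at most $N$. Let $C\ge0$ and $\delta>CN$. If $X(\xi,\tau)$ has cost at most $C-\delta\tau$ for every family of segments, then $A$ is symmetrizable.*

*Proof.* The open set $W=\{\varphi_sp:p\in\Sigma,\ 0<s<\varepsilon\}$ meets every forward orbit. By compactness, there are $t_0>0$ and a smooth $\beta\ge0$, compactly supported in $W$, such that $b:=\int_0^{t_0}\beta\circ\varphi_s\,ds$ is everywhere positive. Put
$$h_s=\frac{\beta\circ\varphi_s}{b},\qquad v=-\int_0^{t_0}\!\!\int_{-s}^0h_s\circ\varphi_r\,dr\,ds.$$
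Since $\int_0^{t_0}h_s\,ds=1$, differentiation gives
$$w:=1+\dot v=\int_0^{t_0}h_s\circ\varphi_{-s}\,ds=\beta\int_0^{t_0}\frac{ds}{b\circ\varphi_{-s}}.$$
Thus $w$ is nonnegative and compactly supported in $W$.

Set $\psi(x)=\varphi_{v(x)}x$ and $R(x)=X(x,v(x))$. Differentiating the identity
$$R(\varphi_tx)X(x,t)=X(x,t+v(\varphi_tx))$$
at $t=0$ shows that $A_1:=A^R=w\,(A\circ\psi)$. The transition matrix of $A_1$ across $W$, starting at $p\in\Sigma$, is
$$X(\psi(p),\tau(p)),\qquad\tau(p)=\int_0^\varepsilon w(\varphi_sp)\,ds.$$

Take the matrices $Z$ which the hypothesis provides for this family. Define $A_2(\varphi_sp)=\varepsilon^{-1}Z(p,s/\varepsilon)$ on $W$, and $A_2=0$ elsewhere. Let $X_1,X_2$ be the transition matrices of $A_1,A_2$. They agree after a full crossing of $W$. Hence the map $\varphi_sp\mapsto X_2(p,s)X_1(p,s)^{-1}$ equals $I$ outside a compact subset of $W$. Extended by $I$, it is a smooth change of trivialization taking $A_1$ to the symmetric generator $A_2$.

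Along an orbit segment of duration $t$ we have $\int w=t+O(1)$. So the values of $\tau$ at its crossings of $\Sigma$ sum to $t+O(1)$, and
$$\int_0^t\lambda_{\max}(A_2(\varphi_sx))\,ds\le(CN-\delta)t+O(1).$$
Every invariant average of $\lambda_{\max}(A_2)$ is therefore negative. Lemma 5 in Appendix A gives a smooth $h$ with $\lambda_{\max}(A_2)+\dot h<0$. The change of trivialization $e^hI$ takes $A_2$ to $A_2+\dot hI$, which is symmetric and negative definite. ∎

**Corollary 1.** *Let $d=2$ and $r,N>0$. Suppose $A=-S+\kappa J$ with $S\ge\mu I$ and $|\kappa|\le r$, and suppose there is a section of frequency at most $N$. If $\mu>\sqrt{r^2+2\pi rN}$, then $A$ is symmetrizable.*

*Proof.* The tangent line to $c$ at $r/N$ gives $c(\theta)\le a\theta+b$, where $a,b>0$ and $ar+bN=\sqrt{r^2+2\pi rN}$. In (5), $O(\xi,\tau)=e^{\theta J}$ with $|\theta|\le r\tau$. By Lemma 2, $X(\xi,\tau)$ has cost at most $b+\eta-(\mu-ar)\tau$. Proposition 2 applies for small $\eta$. ∎

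## 4 Universality of the construction

Let $T$ be the infimum of the periods of the template. We set $T=0$ if there is an equilibrium and $T=\infty$ if there are no closed orbits. Lemma 8 in Appendix B provides a section of frequency at most $k/L$ whenever $0<L<T$. We use Theorem 1 throughout without further mention.

### 4.1 Templates without closed orbits

**Theorem 2.** *Suppose the template has no closed orbits.*

1. *Every anchor of codimension $d\ne2$ is constructible.*
2. *An anchor of codimension two is constructible if and only if $E$ has a trivialization in which*
$$\omega(\nu)^2<\lambda_1(\nu)\lambda_2(\nu)\quad\text{for every ergodic }\nu.$$

*Proof.* There are sections of arbitrarily small frequency. For $d=1$, part 1 is Lemma 1. For $d\ge3$, fix $0<\mu<\mu(f)$. Lemmas 1 and 4, together with (5), bound the cost of $X(\xi,\tau)$ by $C_0-\mu\tau$. Proposition 2 now applies.

Necessity in part 2 is Proposition 1. For sufficiency, use (2) to define
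$$a(x,t)=\sqrt{\theta^2+\|\Delta\|^2}-\ell+3\pi/2.$$
Along orbits, $\ell$ is additive, $\|\Delta\|=\log\|X\|+\ell$ is nonnegative and subadditive, and $\theta$ is additive up to $3\pi/2$. Hence $a$ is subadditive. For ergodic $\nu$, the almost sure limit of $a/t$ is
$$\sqrt{\omega^2+\tfrac14(\lambda_1-\lambda_2)^2}+\tfrac12(\lambda_1+\lambda_2).$$
This is negative precisely when $\omega^2<\lambda_1\lambda_2$. Lemma 6 therefore gives $a(x,t)\le C_1-2\delta t$ for some $\delta>0$ and all $x\in M$, $t\ge0$.

The scalar factor $e^{-\ell}$ has cost at most $-\ell$. By Lemma 3, the cost of $X(\xi,\tau)$ is at most
$$a(\xi,\tau)+\operatorname{arsinh}|\theta(\xi,\tau)|+6.$$
The middle term grows at most logarithmically in $\tau$. So the cost is at most $C-\delta\tau$, with $C>0$ independent of the section. Choose a section of frequency less than $\delta/C$ and apply Proposition 2. ∎

### 4.2 Limit cycles

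**Theorem 3.** *Let $M$ be a single periodic orbit and let $d=2$. Let $\Phi=X(x,T)$ be the monodromy, with eigenvalues $e^{-\ell_1+i\theta}$ and $e^{-\ell_2-i\theta}$, where $0\le\theta\le\pi$.*

1. *If $\Phi$ is not a negative multiple of $I$, the anchor is constructible if and only if $\ell_1\ell_2>\theta(2\pi-\theta)$.*
2. *If $\Phi=-e^{-\ell}I$, the anchor is constructible if and only if $\ell>\sqrt3\,\pi$.*

*Proof.* Rescale time so that $T=1$. If two generators have monodromies related by $\Phi_2=Q\Phi_1Q^{-1}$, then $R(t)=X_2(t)QX_1(t)^{-1}$ is periodic and takes one generator to the other. So only the conjugacy class of $\Phi$ matters.

*Part 1.* Necessity is Proposition 1. If $\theta=0$, we may take $A$ constant and triangular, with diagonal $(-\ell_1,-\ell_2)$ and an arbitrarily small off-diagonal entry. Corollary 1 applies with $N=1$.

Suppose $0<\theta\le\pi$ and the inequality holds. There are real numbers $a,b>0$ with
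$$a+b=\ell_1+\ell_2,\qquad ab=\ell_1\ell_2-\theta(2\pi-\theta).$$
The generator $-e^{-\pi tJ}\operatorname{diag}(a,b)e^{\pi tJ}$ is $1$-periodic, symmetric and negative definite. Its monodromy is $-e^{Z}$, where $Z=\pi J-\operatorname{diag}(a,b)$. We have
$$\operatorname{tr}Z=-\ell_1-\ell_2,\qquad\det Z=\ell_1\ell_2+(\pi-\theta)^2.$$
If $\theta<\pi$, then $\ell_1=\ell_2$ and $Z$ has eigenvalues $-\ell_1\pm i(\pi-\theta)$. If $\theta=\pi$, then $Z$ is nonscalar with eigenvalues $-\ell_1,-\ell_2$. In both cases $-e^Z$ and $\Phi$ are nonscalar $2\times2$ matrices with the same eigenvalues, so they are conjugate.

*Part 2.* For sufficiency, apply Corollary 1 to $A=-\ell I+\pi J$ with $r=\pi$ and $N=1$.

For necessity, suppose $A=-S$ is symmetric and negative definite. Then $\int_0^1\operatorname{tr}S=2\ell$. The traceless part $H$ of $S$ satisfies $\|H\|<\frac12\operatorname{tr}S$, so $\int_0^1\|H\|<\ell$. Put $Y=(\det X)^{1/2}X^{-1}$, so that $Y^{-1}\dot Y=H$, $Y(0)=I$ and $Y(1)=-I$. Write
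$$Y=\begin{pmatrix}q^{1/2}&pq^{-1/2}\\0&q^{-1/2}\end{pmatrix}e^{\vartheta J},\qquad q>0,\quad\vartheta(0)=0.$$
Comparing the skew and symmetric parts of $Y^{-1}\dot Y=H$ gives
$$\dot\vartheta=\frac{\dot p}{2q},\qquad\|H\|=\frac{\sqrt{\dot p^2+\dot q^2}}{2q}.$$
Thus $p+iq$ is a closed curve in the hyperbolic upper half-plane, of length $L<2\ell$. Its signed area $\mathcal A=\oint dp/q=2\vartheta(1)$ is an odd multiple of $2\pi$.

Simple closed curves in the hyperbolic plane satisfy $L^2\ge4\pi|\mathcal A|+\mathcal A^2$ [Osserman, 1978]; equivalently, $L\ge2c(|\mathcal A|/2)$. This extends to all smooth closed curves: approximate by a polygon in general position, cut it into simple loops, and use the subadditivity of $c$. We conclude that $\ell>c(\pi)=\sqrt3\,\pi$. ∎

### 4.3 Arbitrary templates

The *critical rate* $\mu_d$ of a template is the supremum of $\mu(f)$ over its nonconstructible anchors of codimension $d$. It is zero if there are none.

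If the template has finitely many ergodic measures $\nu_1,\dots,\nu_m$, its *frequency group* is
$$\Lambda=\Big\{\Big(\int\dot\chi\,d\nu_1,\dots,\int\dot\chi\,d\nu_m\Big):\ \chi:M\to\mathbb R/2\pi\mathbb Z\Big\}\subset\mathbb R^m.$$
It records the asymptotic cycles of Schwartzman [1957]. Let
$$\rho=\sup_{z\in\mathbb R^m}\ \inf_{z'\in\Lambda}\|z-z'\|_\infty$$
be its covering radius. If there are infinitely many ergodic measures, set $\rho=\infty$.

**Theorem 4.** *For every template, $\mu_1=0$ and*
$$\rho\le\mu_2\le\sqrt3\,\rho,\qquad\qquad\frac1T\le\mu_d\le\frac{k\,C_0(k,d)}{T}\quad(d\ge3).$$
*Moreover, $\mu_2=\rho$ if there are no closed orbits, and $\mu_2=\sqrt3\,\rho$ if $M$ is a single periodic orbit.*

*Proof.* Lemma 1 gives $\mu_1=0$.

*Codimension two.* Let $0<\mu<\rho$. Take $\kappa$ from part 2 of Lemma 7, with $r=\mu$, and put $A=-\mu I+\kappa J$. Both Lyapunov exponents equal $-\mu$. By (3), in every trivialization some ergodic measure has $|\omega|>\mu$. Proposition 1 shows that $A$ is not symmetrizable, so $\mu_2\ge\rho$.

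Now let $r>\rho$ and $\mu<\mu(f)$. Lemma 1 gives $A=-S+\kappa J$ with $S\ge\mu I$. The change of trivialization $e^{\chi J}$ preserves this bound and replaces $\kappa$ by $\kappa+\dot\chi$. By part 1 of Lemma 7, we may assume $|\kappa|<r$.

The same lemma, applied to the constant function $-r$, gives $\chi$ with $0<\dot\chi<2r$. Then $\chi^{-1}(0)$ is a section of frequency at most $r/\pi$. Corollary 1 applies whenever $\mu>\sqrt3\,r$, so $\mu_2\le\sqrt3\,\rho$.

Without closed orbits we may take $N$ arbitrarily small in Corollary 1, which gives $\mu_2\le\rho$. For a single periodic orbit, $\Lambda=(2\pi/T)\mathbb Z$ and $\rho=\pi/T$. Part 2 of Theorem 3 then gives $\mu_2\ge\sqrt3\,\rho$.

*Codimension at least three.* If $\mu(f)>kC_0/T$, choose $\mu<\mu(f)$ and $0<L<T$ with $\mu>kC_0/L$. Lemmas 1, 4 and 8, together with (5), verify the hypotheses of Proposition 2.

For the lower bound, let $K$ be the direct sum of $\lfloor d/2\rfloor$ copies of $J$, with an extra zero if $d$ is odd. At an equilibrium, $A^R$ is conjugate to $A$. So if there is an equilibrium, $-\mu I+K$ is not symmetrizable for any $\mu>0$, and $\mu_d=\infty$.

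Suppose instead that $x$ has period $t_0$. Put $A=-\mu I+(\pi/t_0)K$. The matrix $X(x,t_0)$ has negative trace and determinant $e^{-d\mu t_0}$ in every trivialization. If some trivialization had a symmetric negative definite generator $-S$, then in it $\|X\|\le1$ and
$$d<d-\operatorname{tr}X(x,t_0)=\int_0^{t_0}\operatorname{tr}(SX)\le\int_0^{t_0}\operatorname{tr}S=d\mu t_0.$$
Thus $A$ is not symmetrizable when $\mu=1/t_0$, and $\mu_d\ge1/T$. ∎

**Corollary 2.** *All anchors of codimension $d$ over a given template are constructible in exactly the following cases:*

1. *$d=1$;*
2. *$d=2$, there are finitely many ergodic measures, and $\Lambda$ is dense in $\mathbb R^m$;*
3. *$d\ge3$ and there are no closed orbits.*

An anchor is normally hyperbolic to any prescribed finite order once its contraction rate is large enough. When $\mu_d=\infty$, the nonconstructible examples can therefore be taken normally hyperbolic.

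## 5 Examples

### 5.1 A limit cycle

Consider $\dot x=1$, $\dot y=(-\mu I+\kappa J)y$ on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2$, viewed as an open solid torus in $\mathbb R^3$. The cycle is hyperbolic for every $\mu>0$. For $0<\kappa<\frac12$, Theorem 3 says that it is constructible exactly when
$$\mu^2>\kappa(1-\kappa).$$
This threshold for $\mu$ tends to $\frac12$ as $\kappa\to\frac12$, and jumps to $\frac{\sqrt3}2$ at $\kappa=\frac12$. If $\mu^2<\kappa(1-\kappa)$, the obstruction persists under $C^1$-small perturbations, because the multipliers vary continuously.

### 5.2 An invariant sphere

The rotating sphere of Kvalheim and Revzen [2016] has equilibria at its poles. In codimension one, where they place it, all its anchors are constructible. In every higher codimension, $\mu_d=\infty$.

### 5.3 Three flows on a torus

Let $M=(\mathbb R/2\pi\mathbb Z)^3$. None of the following templates has a closed orbit, so each has $\mu_d=0$ for $d\ne2$.

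| $g$ | ergodic measures | $\Lambda$ | $\mu_2$ |
|---|---|---|---|
| $(1,\sqrt2,\sqrt3)$ | one | dense in $\mathbb R$ | $0$ |
| $(1,\sqrt2\cos x_3,\sin x_3)$ | two | $\{(n+m\sqrt2,\ n-m\sqrt2):n,m\in\mathbb Z\}$ | $(1+\sqrt2)/2$ |
| $(1,\sqrt2,0)$ | infinitely many | not defined | $\infty$ |

In the second row, the measures are carried by the tori $x_3=0$ and $x_3=\pi$. The covering radius follows from $\max(|a+b|,|a-b|)=|a|+|b|$.

In the third row, there are nonconstructible anchors of codimension two with arbitrarily strong contraction. Each becomes constructible when the single uncoupled equation $\dot z=-z$ is appended.

## 6 Limits to generalizing the results

### 6.1 Dependence on the dimension of the template

The upper bound for $d\ge3$ in Theorem 4 cannot be made independent of $k$.

**Proposition 3.** *For every $d\ge3$ and $\mu>0$, there is $m$ such that the template $\partial_t$ on $S^m\times\mathbb R/\mathbb Z$ has a nonconstructible anchor of codimension $d$ and contraction rate $\mu$.*

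*Proof.* Give $SL_d(\mathbb R)$ the right-invariant metric induced by the Frobenius norm, and let $\Omega$ be its space of loops based at $I$. The injectivity radius is positive. So any compact smooth family of loops of length at most $d\mu$ can be deformed into a manifold of broken geodesics whose dimension $n_0$ depends only on $d$ and $\mu$ [Milnor, 1963, §16]. Such a family induces zero on $H_n(\,\cdot\,;\mathbb Z/2)$ for $n>n_0$.

The loop space of a simply connected closed manifold of positive dimension has nonzero mod $2$ homology in infinitely many degrees [Serre, 1951]. Apply this to $\operatorname{Spin}(d)$, and recall that $SL_d(\mathbb R)$ deformation retracts onto $SO(d)$. We obtain a finite polyhedron $Q$ and loops $\gamma_p$ in $SO(d)$, $p\in Q$, such that $\gamma:Q\to\Omega$ is nonzero on $H_n$ for some $n>n_0$.

Embed $Q$ in $\mathbb R^m\subset S^m$. After a homotopy, $\gamma$ extends to a smooth family over a neighborhood of $Q$, with all loops stationary near $t=0,1$. Let $\zeta$ be a cutoff supported in this neighborhood and equal to $1$ on $Q$. Put
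$$A(p,t)=-\mu I+\zeta(p)\,\dot\gamma_p(t)\gamma_p(t)^{-1}.$$

Suppose $A^R=-S$ is symmetric and negative definite, and let $\hat R=|\det R|^{-1/d}R$. For $p\in Q$, consider the loop
$$\beta_p(t)=\hat R(p,t)\gamma_p(t)\hat R(p,0)^{-1}.$$
The matrix $\dot\beta_p\beta_p^{-1}$ is the traceless part of $-S$. Hence $\beta_p$ has length at most $\int_0^1\operatorname{tr}S=d\mu$, and $\beta$ is zero on $H_n$.

On the other hand, $Q$ contracts in $S^m$ to a point $p_0$. So $\beta$ is homotopic to $p\mapsto\hat R(p_0,\cdot)\gamma_p\hat R(p_0,0)^{-1}$. This is $\gamma$ followed by a homeomorphism of $\Omega$, and is nonzero on $H_n$, a contradiction. ∎

If $\mu>C_0(1,d)$, the restriction of this anchor over each individual orbit is constructible, by Theorem 4. Constructibility therefore cannot be tested one orbit at a time.

### 6.2 Prescribed metrics

With the metric fixed in advance, universality fails in codimension two for every template and at every contraction rate. Give $M\times\mathbb R^2$ a product metric with Euclidean fibers, and let $A=-\mu I+\kappa J$ with $\kappa$ constant.

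If (1) holds for this metric, then $R=\mathsf DG|_E$ satisfies $A^R=-2\alpha RR^\top$. The matrix $W=(R^\top R)^{-1}$ then obeys
$$\dot W=AW+WA^\top+4\alpha I.$$
The norm of its traceless part is proportional to $e^{-2\mu t}$ along orbits and is bounded in backward time, so it vanishes. Up to a constant reflection, $R$ is therefore a positive scalar function times $e^{\chi J}$. Symmetry of $A^R$ forces $\dot\chi=-\kappa$. Each homotopy class of $\chi$ allows at most one such constant, so only countably many values of $\kappa$ occur.

## 7 Discussion

In the coordinates $(P,G)$, the feedback (1) has a symmetric linear part. It can rotate the normal directions only by moving its principal axes, and the rotation it can produce is limited by its contraction. Any remaining rotation must be removed by the choice of $G$.

In codimension two, the amounts that can be removed form the frequency group of the template. In higher codimension, the finiteness of $\pi_1(SO(d))$ allows any accumulated rotation to be reproduced at bounded cost. Only closed orbits that are short relative to the contraction time can then prevent constructibility.

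We have not found an exact criterion for individual limit cycles of codimension at least three, where Proposition 1 and Theorem 4 give separate necessary and sufficient conditions. We also do not know how fast the best constant in Theorem 4 grows with $k$.

## A Averaging lemmas

The first two lemmas are standard; for the second, see Sturman and Stark [2000].

**Lemma 5.** *Let $b:M\to\mathbb R$ be continuous and let $\mathcal I$ be an open interval. If $\int b\,d\nu\in\mathcal I$ for every ergodic $\nu$, there is a smooth $h$ such that $b+\dot h$ takes values in $\mathcal I$.*

*Proof.* By ergodic decomposition, the averages of $b$ over all invariant probability measures form a compact subset of $\mathcal I$. Weak limits of long orbit averages are invariant measures. Hence $b_t=t^{-1}\int_0^tb\circ\varphi_s\,ds$ takes values in $\mathcal I$ for some large $t$. If $b$ is smooth, then $b_t=b+\dot h$ with
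$$h=t^{-1}\int_0^t\!\!\int_0^sb\circ\varphi_r\,dr\,ds.$$
Otherwise, use the function $h$ obtained from a close smooth approximation of $b$. ∎

**Lemma 6.** *Let $a:M\times[0,\infty)\to\mathbb R$ be continuous, with $a=O(1+t)$ and $a(x,t+s)\le a(x,t)+a(\varphi_tx,s)$. Suppose the almost sure limit of $a/t$ is negative for every ergodic measure. Then $a(x,t)\le C-\delta t$ for some $C$ and some $\delta>0$.*

*Proof.* The functions $\nu\mapsto2^{-n}\int a(\cdot,2^n)\,d\nu$ are continuous on the compact set of invariant probability measures, and nonincreasing in $n$. Their limit is negative, by ergodic decomposition and bounded convergence. So there is a single $t_0=2^n$ with $\int a(\cdot,t_0)\,d\nu<0$ for all $\nu$.

Divide $[0,t]$ into blocks of length $t_0$, with a bounded remainder at each end, and average over the starting position of the blocks. Subadditivity gives
$$a(x,t)\le t_0^{-1}\int_0^ta(\varphi_sx,t_0)\,ds+O(1).$$
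Now apply Lemma 5 to $a(\cdot,t_0)$ with $\mathcal I=(-\infty,0)$. ∎

**Lemma 7.** *Let $\rho$ be as in §4.3.*

1. *If $r>\rho$, then for every smooth $\kappa:M\to\mathbb R$ there is $\chi:M\to\mathbb R/2\pi\mathbb Z$ with $|\kappa+\dot\chi|<r$ everywhere.*
2. *If $r<\rho$, there is a smooth $\kappa$ such that, for every $\chi$, some ergodic $\nu$ satisfies $|\int(\kappa+\dot\chi)\,d\nu|>r$.*

*Proof.* For part 1, choose $\chi$ so that all ergodic averages of $\kappa+\dot\chi$ lie in $(-r,r)$. Then add to $\chi$ the function $h$ from Lemma 5.

For part 2, distinct ergodic measures $\nu_1,\dots,\nu_m$ are linearly independent. So every vector in $\mathbb R^m$ equals $(\int\kappa\,d\nu_i)_i$ for some smooth $\kappa$. This settles the case of finitely many ergodic measures.

Otherwise, choose $m$ of them, with $m$ larger than the first Betti number of $M$. The vector $(\int\dot\chi\,d\nu_i)_i$ depends additively on the class of $\chi$ in $H^1(M;\mathbb Z)$, so these vectors lie in a proper subspace of $\mathbb R^m$. Choose $\kappa$ whose vector of averages is far from that subspace. ∎

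## B Section lemmas

The following lemma is related to the topological towers of Bonatti and Crovisier [2004], which also rest on general position.

**Lemma 8.** *If $0<L<T$, there is a section of frequency at most $k/L$.*

*Proof.* Since $g$ has no zeros, there is a finite disjoint union $\mathcal D$ of closed transverse discs, and a compact set $\mathcal D_0\subset\operatorname{int}\mathcal D$ meeting every forward orbit. To obtain them, start with transverse discs from a finite cover by flow boxes. Replace each disc in turn by finitely many small overlapping subdiscs. Push these forward by different small times, chosen so that they miss the discs already placed.

We first find a smooth $h:\mathcal D\to\mathbb R$ with the following properties:

- $h>3/4$ on $\mathcal D_0$ and $h<1/4$ on $\partial\mathcal D$;
- $h$ never takes the same value at $k+1$ distinct points of $\operatorname{int}\mathcal D$ on one orbit.

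Let $\mathcal Z$ be the set of $(p_0,t_1,\dots,t_k)$ such that $p_0$ and the points $p_i=\varphi_{t_i}p_0$ are distinct and lie in $\operatorname{int}\mathcal D$. By transversality, $\mathcal Z$ is a manifold of dimension $k-1$. Embed $\mathcal D$ in a Euclidean space, and let $\mathcal P$ be the space of polynomials of degree at most $k$ on that space. Fix $h_0$ with the first property.

Such polynomials interpolate arbitrary values at $k+1$ distinct points. Hence
$$\mathcal Z\times\mathcal P\to\mathbb R^k,\qquad(z,q)\mapsto\big((h_0+q)(p_i)-(h_0+q)(p_0)\big)_{i=1}^k$$
is a submersion. Its zero set has dimension $\dim\mathcal P-1$, and so projects to a null set in $\mathcal P$. Take $h=h_0+q$ with $q$ small and outside this null set.

Let $F$ consist of the points $p\in\mathcal D$ such that $h(p)\ge1/2$ and $h(p)\ge h(p')$ for every $p'\in\operatorname{int}\mathcal D$ on the orbit of $p$. Failure of either condition is open, so $F$ is a compact subset of $\operatorname{int}\mathcal D$. Points of $F$ on the same orbit have the same value of $h$, so each orbit contains at most $k$ of them. Also, $F$ meets every nonempty compact invariant set, as one sees by maximizing $h$ over the intersection of that set with $\mathcal D$.

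Since $L<T$, a closed orbit segment of duration $L$ has no self-intersections. It therefore meets $F$ at most $k$ times. The same is true of a small enough open neighborhood $\Sigma$ of $F$ in $\operatorname{int}\mathcal D$. Indeed, successive crossings of $\mathcal D$ are uniformly separated in time, so a limit of counterexamples would meet $F$ at $k+1$ distinct times.

Finally, the $\omega$-limit set of any point meets $F$, so its forward orbit meets $\Sigma$. Thus $\Sigma$ is a section of frequency at most $k/L$. ∎
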